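# How many points can a confidence ellipsoid for the mean density of a random closed set carry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "Minkowski content"-based estimator of the mean density of an $n$-dimensional random closed set in $\mathbb R^d$, $0<n<d$, yields a $\chi^2$ confidence ellipsoid at any fixed number $m$ of generic points. We let $m$ diverge. For sets that hit balls of radius $r$ with probability of order $r^{d-n}$, and with negligible pointwise bias, we give a necessary and sufficient condition for the ellipsoid to keep its asymptotic level. With bandwidth $r$, and wherever the points lie in a fixed window, it forces $m=o(r^{-d})$ if $n<d/2$, $m=o(r^{-d}/\log(1/r))$ if $n=d/2$, and $m=o(r^{-2(d-n)})$ if $n>d/2$. Germ-grain models with randomly rotated, piecewise regular grains attain these bounds when the sample is large enough and the bias small enough. A multiplier bootstrap removes the geometric restriction. Finally, for Boolean models with bounded regular grains, the integrated squared deviation of the estimator from its mean is asymptotically Normal whenever $n\le d/2$. It is not so for randomly rotated hypersurfaces in dimension $d\ge3$ at the optimal order of the bandwidth.

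**MSC subject classifications:** 60D05, 62G15, 60F05.

**Keywords and phrases:** Minkowski content, random closed sets, confidence regions, growing dimension, non-central limit theorem.

## 1. Introduction

Let $\Theta$ be a random closed set in $\mathbb R^d$ whose $n$-dimensional Hausdorff measure $\mu_\Theta:=\mathcal H^n(\Theta\cap\cdot)$ is locally finite, where $0<n<d$, and put $k:=d-n$. A Lebesgue density $\lambda$ of $\mathbb E[\mu_\Theta]$ is called the *mean density* of $\Theta$. Familiar instances are the mean length of a fibre system and the mean area of a random surface per unit volume.

Given independent copies $\Theta^{(1)},\dots,\Theta^{(N)}$ of $\Theta$, the *"Minkowski content"-based estimator* [2, 5, 17] is

$$\widehat\lambda(x):=\frac1w\sum_{i=1}^N\mathbf 1\{\Theta^{(i)}\cap B_r(x)\ne\emptyset\},\qquad p:=b_kr^k,\quad w:=Np .$$

Here $b_k$ is the volume of the unit ball of $\mathbb R^k$, and the bandwidth $r=r_N$ satisfies $r\to0$ and $w\to\infty$. Its optimal order, under the regularity conditions of [7], is $N^{-1/(k+2)}$.

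Camerlenghi, Macci and Villa [6] proved that the values of $\widehat\lambda$ at fixed points $x_1,\dots,x_m$ are asymptotically independent and Normal, under a condition on the overlaps of translated grains. From this they obtained a $\chi^2_m$ confidence ellipsoid. Related deviation results for kernel estimators are in [8].

The reason given in [6] for using several points is to approach the whole function $\lambda$, and this requires $m$ to grow with $N$. We therefore ask: *how many points can the ellipsoid carry before it loses its level?* To our knowledge the question has not been considered.

One might expect any number up to $r^{-d}$, the order of the number of disjoint balls in a window. Indeed, for a random point ($n=0$) the counts in disjoint balls are multinomial, and the theory of $\chi^2$ statistics with many cells [13, 14] involves no geometry. But a fibre or a surface that meets one ball meets many others, and the resulting small correlations accumulate. The relevant order turns out to be

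$$m^*(r):=\begin{cases}r^{-d}&\text{if }n<d/2,\\ r^{-d}/\log(1/r)&\text{if }n=d/2,\\ r^{-2(d-n)}&\text{if }n>d/2.\end{cases}\tag{1}$$

Fibres in space, fibres in the plane and surfaces in space fall into these three cases, in this order.

In Section 3 we study the statistic behind the ellipsoid for dependent Bernoulli vectors of growing dimension, and we characterize when its $\chi^2$ approximation holds (Theorem 5). The closest general results are the Gaussian and bootstrap approximations of squared norms by Xu, Zhang and Wu [18] and by Fang and Koike [10], which give sufficient moment conditions for unstudentized sums. Our statistic is studentized coordinate by coordinate. Our condition involves only the laws of pairs of coordinates, and it is also necessary. Besides the swapping argument of [18], we use the classical Krawtchouk expansion of the bivariate binomial law [1], whose Poisson analogue was applied to random grain models by Surgailis [15].

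In Section 4 we turn to random sets. Assume that balls of radius $t$ are hit with probability of order $t^k$ and that the pointwise bias is negligible. Then no choice of points keeps the level unless $m=o(m^*(r))$ (Theorem 9). Subject to conditions on sample size and bias, this bound is attained by randomly rotated piecewise regular grains (Corollary 12). For stationary sets the admissible order is determined by the overlap of two independent copies (Theorem 10), and it drops to $r^{-k}$ for parallel flat grains. Corollary 14 gives a recalibrated ellipsoid which needs no condition on the position of the points.

In Section 4.3 we replace the points by the whole window. For kernel density estimators the integrated squared deviation is asymptotically Normal [4, 11]. For Boolean models with bounded regular grains and $Nr^{2k}\to\infty$, we show that this fails exactly when the second moment measure of $\mu_\Theta$ has a locally square integrable density (Theorem 16). That is impossible if $n\le d/2$, and it happens for randomly rotated piecewise regular grains if $n>d/2$. The limit is of the second-chaos type known from long-range dependence [9].

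## 2. Preliminaries

Unless otherwise stated, limits are taken as $N\to\infty$, and dependence on $N$ is suppressed. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|$ for Euclidean norm, Lebesgue measure or cardinality, and $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. A prime on a random object denotes an independent copy. The variables $\gamma_0,\gamma_1,\dots$ are standard Normal, independent of each other and of everything else.

### 2.1. Quadratic statistics

We write $U\approx V$ if the difference of the two characteristic functions tends to zero pointwise. The next lemma is a variant of [18, Corollary 2.6] with an additional linear term.

**Lemma 1.** *For each $N$ let $(X_i,\xi_i)$, $i\le N$, be independent copies of a centered pair $(X,\xi)$ with finite third moments, where $X$ takes values in a separable Hilbert space and $\xi$ is real. Let $R$ be the covariance operator of $X$, with eigenvalues $\theta_1\ge\theta_2\ge\cdots$. Put $\sigma:=\|R\|_{HS}$, $\tau^2:=2\sigma^2+\mathbb E\xi^2$ and*

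$$F:=\frac1N\sum_{i\ne i'}\langle X_i,X_{i'}\rangle+\frac1{\sqrt N}\sum_i\xi_i .$$

*Assume that $\tau>0$ and*

$$N^{-1}\mathbb E|\langle X,X'\rangle|^3+N^{-1/2}\,\mathbb E\langle X,RX\rangle^{3/2}+N^{-1/2}\,\mathbb E|\xi|^3=o(\tau^3).\tag{2}$$

*(a) If $\|R\|=o(\tau)$, then $F/\tau\Rightarrow \mathrm N(0,1)$.*

*(b) If $\mathbb E\xi^2=o(\sigma^2)$, then $F/\sigma\approx\sigma^{-1}\sum_a\theta_a(\gamma_a^2-1)$.*

*Proof.* Replace the pairs one at a time by Gaussian pairs $(G_i,\zeta_i)$ with the same covariance. The statistic is affine in each pair. Hence, given the other pairs, the contribution of the $i$-th pair has the same first two moments before and after its replacement.

By Rosenthal's inequality, applied conditionally on the $i$-th pair, the third absolute moment of this contribution is at most $C/N$ times the left side of (2). After the replacement the same bound holds up to an additional $CN^{-3/2}\tau^3$, because $\mathbb E\langle G_1,RG_1\rangle^{3/2}\le C\sigma^3$ and $\mathbb E|\langle G_1,X\rangle|^3=C\,\mathbb E\langle X,RX\rangle^{3/2}$. By Taylor's formula, the total change in $\mathbb Ee^{itF/\tau}$ is $o(1)$, locally uniformly in $t$.

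For Gaussian pairs the statistic equals $\|G\|^2-N^{-1}\sum_i\|G_i\|^2+\zeta$, where $(G,\zeta)$ has the law of $(G_1,\zeta_1)$. The average in the middle has mean $\operatorname{tr}R$ and variance $2\sigma^2/N$. In an eigenbasis of $R$ we thus get

$$F/\tau\approx\tau^{-1}\Big(u_0\gamma_0+\sum_{a\ge1}\big[\theta_a(\gamma_a^2-1)+u_a\gamma_a\big]\Big),\qquad\sum_{a\ge0}u_a^2=\mathbb E\xi^2 .$$

This gives (b). The logarithm of the characteristic function of the right side is $-t^2/2+O(\|R\|/\tau)$, which gives (a). □

### 2.2. Random closed sets

We work in the window $W:=[0,1]^d$. Let $\Theta_{\oplus r}$ be the set of points within distance $r$ of $\Theta$, and put

$$\lambda_r(x):=\frac{\mathbb P(x\in\Theta_{\oplus r})}{p}=\mathbb E\widehat\lambda(x),\qquad \pi_r(x,y):=\frac{\mathbb P(x,y\in\Theta_{\oplus r})}{p}.$$

Our basic assumption is the following.

**(H)** $\mathbb P(x\in\Theta_{\oplus t})\asymp t^k$, uniformly in $x\in W$ and small $t>0$.

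The upper bound then holds for all $t>0$.

Examples come from germ-grain models $\Theta=\bigcup_{(y,s)\in\Psi}(y+Z(s))$. As in [6], the marked point process $\Psi$ has intensity measure $f(y,s)\,dy\,Q(ds)$, and its second factorial moment measure has a density $g$ with respect to $dy\,dy'\,Q_{[2]}$. Here $Q$ and $Q_{[2]}$ are probability measures. The model is *Boolean* if $\Psi$ is Poisson.

**(G)** $f\asymp1$ and $g\le C$. The grains are non-empty, compact, countably $\mathcal H^n$-rectifiable subsets of a fixed ball, with $\mathcal H^n(Z(s))\le C$ and $\mathcal H^n(Z(s)\cap B_t(x))\ge ct^n$ for $x\in Z(s)$, $t\le1$.

**(I)** Condition (G) holds, the mark is $s=(\vartheta,\Gamma_1,\dots,\Gamma_\ell)$ with $\ell$ fixed, and $Z(s)=\vartheta(\Gamma_1\cup\dots\cup\Gamma_\ell)$. Each $\Gamma_a$ is an isometric copy of the graph of a $\frac12$-Lipschitz map into $\mathbb R^k$, defined on a convex body of $\mathbb R^n$ with inradius at least $c$. Under $Q$, the rotation $\vartheta$ is uniform and independent of $(\Gamma_1,\dots,\Gamma_\ell)$.

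Condition (I) covers randomly rotated segments, flat discs, spheres and copies of any closed $C^1$ submanifold, with sizes bounded above and below. Since $f$ may depend on $y$ and $s$, neither stationarity nor exact isotropy is required.

**Lemma 2.** *Condition (G) implies (H). Moreover, let $\varphi_r(h):=\int|Z(s)_{\oplus r}\cap(Z(s)_{\oplus r}+h)|\,Q(ds)$. Under (G), for small $r$ we have $\int\varphi_r\le Cr^{2k}$ and*

$$\mathbb P(x,y\in\Theta_{\oplus r})\le C\big(\varphi_r(x-y)+r^{2k}\big),\qquad x,y\in\mathbb R^d.\tag{3}$$

*For Boolean models the two sides of (3) are of the same order, uniformly in $x,y$.*

*Proof.* The lower density bound and a packing argument give $|Z(s)_{\oplus r}|\le Cr^k$. Hence $\int\varphi_r=\int|Z(s)_{\oplus r}|^2Q(ds)\le Cr^{2k}$. Also $|Z(s)_{\oplus r}|/p\to\mathcal H^n(Z(s))$ by [3, Theorem 2.104].

The number of enlarged grains covering $x$ therefore has mean $\asymp r^k$ and second factorial moment $O(r^{2k})$, uniformly in $x\in\mathbb R^d$. Bonferroni's inequalities give (H).

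Two points are covered either by one enlarged grain or by two different ones, which proves (3). In the Poisson case the first event has probability at least $1-e^{-c\varphi_r(x-y)}$, and the events $\{x\in\Theta_{\oplus r}\}$ and $\{y\in\Theta_{\oplus r}\}$ are positively correlated. This gives the reverse bound. □

## 3. General results for Bernoulli vectors of growing dimension

For each $N$ let $(Y_{i1},\dots,Y_{im})$, $i\le N$, be independent copies of a vector $(Y_1,\dots,Y_m)\in\{0,1\}^m$. Put $p_j:=\mathbb EY_j$, $w_j:=Np_j$ and $S_j:=\sum_iY_{ij}$. Given real numbers $e_j$, which represent centering errors, consider

$$T:=\sum_{j=1}^m\frac{(S_j-w_j+e_j\sqrt{w_j})^2}{S_j},$$

with $T:=\infty$ if some $S_j$ vanishes. Throughout this section we assume:

**(B1)** $m\to\infty$, $\max_j|e_j|\to0$, and $p_j\asymp p$ uniformly in $j$, where $p\to0$ and $w=Np\to\infty$.

**(B2)** The indices can be split into at most $C$ classes, in each of which all the $Y_j$ vanish simultaneously with probability at least $1/2$.

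Let $X$ and $X_i=(X_{ij})_j$ be the standardized vectors, so that $X_{ij}=(Y_{ij}-p_j)/\sqrt{p_j(1-p_j)}$. Let $R=(\rho_{jl})$ be their covariance matrix, with eigenvalues $\theta_a$. We set

$$\pi_{jl}:=\frac{\mathbb E[Y_jY_l]}p,\qquad \Pi:=\sum_{j\ne l}\pi_{jl}^2,\qquad D:=\sum_{j\ne l}\rho_{jl}^2,\qquad\sigma^2:=m+D,$$

$$\eta_j^2:=w_j^{-1}+e_j^2,\qquad A:=\sum_j\eta_j^2 .$$

**Lemma 3.** *We have $c\,mp\le\|R\|\le1+\sqrt D$ and $1+D\asymp1+\Pi$.*

*Proof.* The upper bound follows from $\|R-I\|\le\|R-I\|_{HS}$. If $J$ is the largest class in (B2), then

$$\tfrac12\Big(\sum_{j\in J}p_j\Big)^2\le\operatorname{Var}\sum_{j\in J}Y_j\le\|R\|\sum_{j\in J}p_j,$$

which gives the lower bound. The definition of $\rho_{jl}$ now yields $\Pi\le C(D+m^2p^2)\le C(1+D)$ and $D\le C(\Pi+m^2p^2)$. Finally, $a:=\sum_jp_j$ satisfies $a^2-a\le p\sum_{j\ne l}\pi_{jl}\le mp\sqrt\Pi$. Hence $mp\le C(1+\sqrt\Pi)$. □

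Let $\psi_j$ be the $j$-th summand of $T$ with denominator $\max(S_j,1)$, and let $\widetilde T:=\sum_j\psi_j$. Then

$$\mathbb P(T\ne\widetilde T)=\mathbb P(T=\infty)\le me^{-cw}.\tag{4}$$

The Krawtchouk polynomials

$$\Phi_{j,a}:=\binom Na^{-1/2}\sum_{I\subset\{1,\dots,N\},\,|I|=a}\ \prod_{i\in I}X_{ij},\qquad 0\le a\le N,$$

form an orthonormal basis of the functions of $S_j$. By independence of the $N$ vectors,

$$\mathbb E[\Phi_{j,a}\Phi_{l,b}]=\mathbf 1\{a=b\}\,\rho_{jl}^a .\tag{5}$$

In particular, the correlation between a function of $S_j$ and a function of $S_l$ is at most $|\rho_{jl}|$ in absolute value.

**Lemma 4.** *Uniformly in $j$, the variables $\psi_j$ are bounded in every $L^q$, $q<\infty$, and $\mathbb E(\psi_j-1)^2\to2$. Moreover*

$$\widetilde T=m+B+L+U+\varrho,$$

*where $B$ is deterministic, $L,U,\varrho$ are centered, $\mathbb E[LU]=0$, and*

$$B+\sum_jp_j\asymp A,\qquad\mathbb EL^2\le C\sigma A,\qquad \mathbb EU^2\sim2\sigma^2,\qquad\|\varrho\|_2=o(\sigma),\tag{6}$$

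$$|B|+\|L\|_4+\|U\|_4\le C(\sigma+A).\tag{7}$$

*If $A=o(\sigma)$, then*

$$\sigma^{-1}\Big(\widetilde T-m+\sum_jp_j\Big)\approx\sigma^{-1}\sum_a\theta_a(\gamma_a^2-1),\tag{8}$$

*and the left side converges weakly to $\mathrm N(0,2)$ if also $\|R\|=o(\sigma)$.*

*Proof.* Put $z_j:=(S_j-w_j)/\sqrt{w_j}$ and $u_j:=z_j/\sqrt{w_j}$. All moments of $z_j$ are bounded, and $\mathbb P(|u_j|>1/2)\le2e^{-w_j/12}$. Expanding $1/(1+u_j)$ outside this event, we get in every $L^q$

$$\psi_j=(z_j+e_j)^2(1-u_j+u_j^2)+O(w^{-3/2}).\tag{9}$$

Write $\psi_j=\sum_ac_{j,a}\Phi_{j,a}$. Since $\mathbb Ez_j^2=1-p_j$, $\mathbb Ez_j^3\sim w_j^{-1/2}$ and $\mathbb Ez_j^4\to3$, formula (9) gives

$$c_{j,0}=1-p_j+(e_j-w_j^{-1/2})^2+w_j^{-1}+o(\eta_j^2).$$

Hence $c_{j,0}-1+p_j\asymp\eta_j^2$. By (9) we also have $\|\psi_j-z_j^2\|_2=O(\eta_j)$, while

$$z_j^2=(1-p_j)\Big(1+\frac{1-2p_j}{\sqrt{w_j(1-p_j)}}\,\Phi_{j,1}+\sqrt{2-2/N}\;\Phi_{j,2}\Big).$$

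So $c_{j,1}=O(\eta_j)$, $c_{j,2}\to\sqrt2$ and $\sum_{a\ge3}c_{j,a}^2\to0$, uniformly in $j$. The claims about $\psi_j$ follow.

Let $v:=(c_{j,1})_j$, so that $|v|^2\le CA$, and define

$$B:=\sum_j(c_{j,0}-1),\qquad L:=\frac1{\sqrt N}\sum_i\langle v,X_i\rangle,$$

$$U:=\sqrt{2-2/N}\,\sum_j\Phi_{j,2}=\frac1N\sum_{i\ne i'}\langle X_i,X_{i'}\rangle .$$

The remainder $\varrho$ contains only degrees $a\ge2$, and for each $j$ its coefficients are $o(1)$ in $\ell^2$, uniformly in $j$. By (5), $\mathbb E\varrho^2=o(\sum_{j,l}\rho_{jl}^2)$. The other statements in (6) are immediate.

For (7), the bound on $B$ follows from Lemma 3. Next observe that

$$|X|^2\le Cm/p\le CNA.\tag{10}$$

Thus $\langle v,X\rangle^2\le CNA^2$, and $\mathbb EL^4\le3(\mathbb EL^2)^2+CA^2\,\mathbb EL^2$.

Put $h_{ii'}:=\langle X_i,X_{i'}\rangle$. In the expansion of $\mathbb EU^4$, only products in which no index occurs exactly once survive. Therefore

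$$\mathbb EU^4\le C\Big(\frac{\mathbb Eh_{12}^4}{N^2}+\frac{\mathbb E[h_{12}^2h_{13}^2]+\mathbb E|h_{12}^2h_{13}h_{23}|}{N}+\sigma^4+\operatorname{tr}R^4\Big).$$

By (10), $\mathbb Eh_{12}^4\le CN^2A^2\sigma^2$. By the Cauchy–Schwarz inequality and (10),

$$\mathbb E|h_{12}^2h_{13}h_{23}|\le\mathbb E[h_{12}^2h_{13}^2]=\mathbb E\langle X,RX\rangle^2\le CNA\sigma^3 .$$

This proves (7).

Finally, by (10) the left side of (2) with $\xi=0$ is at most $C(A+\sqrt{A\sigma})\sigma^2$. If $A=o(\sigma)$, Lemma 1 applies to $U$, and (6) gives the last two claims. □

We can now characterize the $\chi^2$ approximation. The condition on $\Pi$ below extends condition (10) of [6], which asks for fixed $m$ that $\pi_{jl}\to0$ whenever $j\ne l$.

**Theorem 5.** *Assume (B1) and (B2). Then $(T-m)/\sqrt{2m}\Rightarrow\mathrm N(0,1)$ if and only if*

$$\Pi=o(m)\qquad\text{and}\qquad A=o(\sqrt m).$$

*Proof.* Put $V:=(\widetilde T-m)/\sqrt{2m}$ and $\Delta:=(D+A^2)/m$. By Lemma 3, the two conditions together are equivalent to $\Delta\to0$.

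If $\Delta\to0$, then $\sigma^2\sim m$, and $\|R\|$ and $mp$ are $o(\sqrt m)$. Also $m=o(w^2)$, because $A\ge cm/w$. Sufficiency follows from (4) and Lemma 4.

Conversely, assume the convergence. Then $\mathbb P(T=\infty)\to0$, so $V\Rightarrow\mathrm N(0,1)$. We cannot simply compare second moments, since for large $\Delta$ these may be produced by rare events. We first treat bounded $\Delta$, and then reduce to that case by deleting coordinates at random.

*Step 1: bounded $\Delta$.* Consider any array satisfying (B1), (B2) and $\Delta\le2$. By (6) and (7), $V$ is the sum of a variable bounded in $L^4$ and one tending to zero in $L^2$. So $V^2$ is uniformly integrable. Moreover

$$\mathbb EV^2\ge1+\frac{D+B^2/2}{m}-o(1).$$

By (6) and Lemma 3, $A^2\le C(B^2+m^2p^2)\le C(B^2+1+D)$. Hence

$$\mathbb EV^2\ge1+c\Delta-o(1),\tag{11}$$

where $c$ depends only on the constants in (B1) and (B2).

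*Step 2: a first bound.* Return to the given array. The ratio $\widetilde T/m$ is bounded in $L^4$ and tends to $1$ in probability, so $\operatorname{Var}\widetilde T=o(m^2)$. By Lemma 4, $\operatorname{Var}\widetilde T\ge(2-o(1))\sigma^2$. Thus $\sigma=o(m)$, and since $A=o(m)$ we get $\Delta=o(m)$.

By (5), the variance of $m^{-1}\sum_j(\psi_j-1)^2$ is at most $Cm^{-2}\sum_{j,l}|\rho_{jl}|\le C\sigma/m$. Therefore

$$m^{-1}\sum_j(\psi_j-1)^2\to2\quad\text{in probability}.\tag{12}$$

*Step 3: thinning.* Let $q:=\min(1,1/\Delta)$, so that $qm\to\infty$. Arguing along subsequences, we may assume $q\to q_0$. Let $\epsilon_j$ be independent Bernoulli$(q)$ variables, independent of the sample, and put $J:=\{j:\epsilon_j=1\}$. A subscript $J$ refers to the array restricted to $J$. We have $|J|/(qm)\to1$ in probability, and

$$\sqrt{\frac{|J|}{qm}}\;V_J=\sqrt q\,V+\frac1{\sqrt{2qm}}\sum_j(\epsilon_j-q)(\psi_j-1).$$

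Given the sample, the last term is a sum of independent centered variables. Its conditional variance tends to $1-q_0$ in probability by (12), and the sum of the third absolute moments is $O_{\mathbb P}((qm)^{-1/2})$. Its conditional characteristic function therefore tends in probability to $e^{-(1-q_0)t^2/2}$. It follows that $V_J\Rightarrow\mathrm N(0,1)$.

We next compute $\Delta_J$. For each $j$,

$$\sum_{l\ne j}\rho_{jl}^2=(R^2)_{jj}-1\le\|R\|-1\le\sqrt D .$$

Hence $D_J$ has mean $q^2D\le qm$ and variance at most $2q^2D+4q^3D^{3/2}=o((qm)^2)$. Likewise, $A_J$ has mean $qA\le\sqrt{qm}$ and variance $o(qm)$. Consequently $\Delta_J-q\Delta\to0$ in probability.

Choose $\varepsilon_N\to0$ such that the event $\{|J|\ge qm/2,\ |\Delta_J-q\Delta|\le\varepsilon_N\}$ has probability tending to one, and condition on it. This event depends only on $J$. Step 1 applies along every sequence of such sets $J$, hence uniformly over them. Under the conditional law, $V_J^2$ is thus uniformly integrable and $V_J\Rightarrow\mathrm N(0,1)$, so the second moment of $V_J$ tends to one. By (11), $\min(\Delta,1)=q\Delta\to0$. □

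The condition on $\Pi$ disappears if the critical value is computed from the data, by the multiplier bootstrap (compare [10]). Let $K^*_\alpha$ be the $(1-\alpha)$-quantile, conditional on the sample, of

$$T^*:=\sum_{j=1}^m\frac1{S_j}\Big(\sum_{i=1}^N\gamma_i\,(Y_{ij}-S_j/N)\Big)^2,$$

and put $K_\alpha^*:=0$ if some $S_j$ vanishes.

**Theorem 6.** *Assume (B1), (B2), $\log m=o(w)$ and $A=o(\sqrt m+mp)$. Then $\mathbb P(T\le K_\alpha^*)\to1-\alpha$ for every $\alpha\in(0,1)$.*

*Proof.* By Lemma 3, $A=o(\sigma)$. By (4), relation (8) then holds for $T$.

Given the sample, $T^*$ is the squared norm of a centered Gaussian vector with covariance

$$\widehat R=\Lambda\big(\widetilde R-\bar X\bar X^t\big)\Lambda .$$

Here $\widetilde R:=N^{-1}\sum_iX_iX_i^t$, $\bar X:=N^{-1}\sum_iX_i$, and $\Lambda$ is diagonal with entries $\sqrt{w_j(1-p_j)/S_j}$. Chernoff's bound gives $\|\Lambda-I\|\to0$ in probability, and $\mathbb E|\bar X|^2=m/N=o(\sigma)$.

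Each coordinate of $X$ takes two values, so $|X|^2=m+\langle u,X\rangle$ for a deterministic vector $u$ with $|u|^2\le Cm/p$. Thus

$$\mathbb E\|\widetilde R-R\|_{HS}^2\le\frac{\mathbb E|X|^4}N\le C\big(mp+\|R\|\big)\frac mw\le C\sigma A=o(\sigma^2).$$

Hence $\|\widehat R-R\|_{HS}=o_{\mathbb P}(\sigma)$. By the Hoffman–Wielandt inequality, the ordered eigenvalues of the two matrices differ by $o_{\mathbb P}(\sigma)$ in $\ell^2$. Also, $\operatorname{tr}\widehat R=m-\sum_jS_j/N$ has mean $m-\sum_jp_j$ and variance at most $C\sigma^2/N$. So (8) holds for the conditional law of $T^*$ as well, in probability.

Along a subsequence on which $\theta_a/\sigma\to t_a$ for all $a$, the common limit is

$$\sum_at_a(\gamma_a^2-1)+\Big(2-2\sum_at_a^2\Big)^{1/2}\gamma_0 .$$

Its distribution function is continuous. The claim follows from the usual convergence of bootstrap quantiles [16, Lemma 23.3]. □

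## 4. Applications to random closed sets

### 4.1. A universal bound on the number of points

A *design* is a choice of $m$ points $x_1,\dots,x_m\in W$, which may depend on $N$. Fix a version of $\lambda$. Let $\beta=\beta_N$ be a deterministic bias correction, possibly zero, and let $\delta:=\lambda_r-\beta-\lambda$ be the residual bias. In Sections 4.1 and 4.2 we always assume

$$\text{(H)},\qquad m\to\infty,\qquad\sqrt w\,\sup_W|\delta|\to0.\tag{13}$$

Consider the ellipsoid

$$\mathcal R(K):=\Big\{\boldsymbol y\in\mathbb R^m:\ w\sum_{j=1}^m\frac{(\widehat\lambda(x_j)-\beta(x_j)-y_j)^2}{\widehat\lambda(x_j)}\le K\Big\},$$

taken to be empty if a denominator vanishes. Let $K_\alpha$ be the $(1-\alpha)$-quantile of $\chi^2_m$. The region of [6, Theorem 26] is $\mathcal R(K_\alpha)$ with $\beta$ equal to the first-order bias, except that there $\beta$ is multiplied by a random factor tending to one.

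With $\boldsymbol\lambda:=(\lambda(x_j))_j$, we call the ellipsoid *valid* if $\mathbb P(\boldsymbol\lambda\in\mathcal R(K_\alpha))\to1-\alpha$ for every $\alpha\in(0,1)$.

**Corollary 7 (Validity criterion).** *Under (13), the ellipsoid is valid if and only if*

$$m=o(w^2),\qquad w\sum_j\delta(x_j)^2=o(\sqrt m),\qquad\Pi=\sum_{j\ne l}\pi_r(x_j,x_l)^2=o(m).\tag{14}$$

*Proof.* Take $Y_j:=\mathbf 1\{x_j\in\Theta_{\oplus r}\}$ and $e_j:=w\delta(x_j)/\sqrt{w_j}$. Then $\boldsymbol\lambda\in\mathcal R(K)$ means $T\le K$, condition (B1) holds, and $A\asymp m/w+w\sum_j\delta(x_j)^2$.

By (H) there is $t>0$ such that every ball of radius $t$ centered in $W$ is missed by $\Theta$ with probability at least $1/2$. A finite cover of $W$ by balls of radius $t/2$ centered in $W$ gives (B2) once $r\le t/2$.

Since $(K_\alpha-m)/\sqrt{2m}$ tends to the corresponding Normal quantile, the claim is Theorem 5. □

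The first two conditions in (14) concern sample size and bias, and the third is geometric. We now show that (H) alone, which involves one ball at a time, forces $\Pi$ to be large.

**Lemma 8.** *Under (H) there are constants $c,C_0$ such that, for small $r$ and every design,*

$$\Pi\ge c\,m^2r^{2k}\sum_{i\in\mathcal I}2^{i(k-n)},\qquad\mathcal I:=\{i\in\mathbb N_0:\ 2^i\le1/r,\ \ C_02^{in}\le mr^k\}.$$

*Proof.* For $i\in\mathcal I$, partition $W$ into $2^{id}$ cubes of side $2^{-i}$. Write $j\sim_il$ if $x_j$ and $x_l$ lie in the same cube. Let $P_i$ be the number of such ordered pairs, including those with $j=l$. Then $P_i\ge m^22^{-id}$.

Take a cube containing $m_0$ points, and let $\nu$ be the number of them in $\Theta_{\oplus r}$. If $\nu>0$, then $\Theta$ meets the concentric ball of radius $(1+\sqrt d)2^{-i}$. By (H) and the Cauchy–Schwarz inequality,

$$\mathbb E\nu^2\ge\frac{(\mathbb E\nu)^2}{\mathbb P(\nu>0)}\ge c\,m_0^2r^{2k}2^{ik}.$$

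Subtract $\mathbb E\nu$, divide by $p$ and sum over the cubes. For some constants $c_1,C_1$ this gives

$$\sum_{j\ne l,\ j\sim_il}\pi_{jl}\ge c_1r^k2^{ik}P_i-C_1m\ge\frac{c_1}2\,r^k2^{ik}P_i,\tag{15}$$

where the last step holds with $C_0:=2C_1/c_1$.

To combine the scales, put

$$h_{jl}:=\sum_{i\in\mathcal I}2^{ik}\mathbf 1\{j\sim_il\},\qquad\Sigma:=\sum_{i\in\mathcal I}2^{2ik}P_i .$$

Each $h_{jl}$ is at most twice its largest term, so $\sum_{j,l}h_{jl}^2\le4\Sigma$. By (15), $\sum_{j\ne l}\pi_{jl}h_{jl}\ge c_1r^k\Sigma/2$. The Cauchy–Schwarz inequality gives $\Pi\ge cr^{2k}\Sigma$. The lower bound on $P_i$ concludes the proof, since $2k-d=k-n$. □

**Theorem 9.** *Assume (13). If the ellipsoid is valid for some sequence of designs, then $m=o(m^*(r))$, with $m^*$ as in (1).*

*Proof.* Suppose that $m\ge\varepsilon m^*(r)$ along a subsequence, and let $N$ be large.

- If $n>d/2$, then $mr^k\to\infty$, so $0\in\mathcal I$. Lemma 8 gives $\Pi/m\ge cmr^{2k}\ge c\varepsilon$.
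- If $n=d/2$, then $\mathcal I$ contains every $i\ge0$ with $2^i\le r^{-1/2}$. Hence $\Pi/m\ge cmr^d\log(1/r)\ge c\varepsilon$.
- If $n<d/2$, then $mr^k\ge\varepsilon r^{-n}$, so $\mathcal I$ contains an $i$ with $2^i\ge c_\varepsilon/r$. Hence $\Pi/m\ge c\,c_\varepsilon^{k-n}mr^d\ge c\,c_\varepsilon^{k-n}\varepsilon$.

Each case contradicts (14). □

### 4.2. Sharpness of the bound and recalibration

The number of points that a given set admits is governed by the overlap of two independent copies:

$$\mathcal E(r):=\frac{\mathbb E\,|\Theta_{\oplus r}\cap\Theta'_{\oplus r}\cap W|^2}{p^2}=\int_{W^2}\pi_r(x,y)^2\,dx\,dy .$$

To isolate the geometric condition in (14), we shall suppose that

$$m=o(w^2),\qquad w\sqrt m\,\sup_W\delta^2\to0.\tag{16}$$

**Theorem 10.** *Assume (13).*

*(a) If (16) holds and $m\,\mathcal E(r)\to0$, there are sets $\mathcal D_N\subset W^m$ with $|\mathcal D_N|\to1$ such that the ellipsoid is valid for every choice of designs from $\mathcal D_N$.*

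*(b) Let $\Theta$ be stationary, or a Boolean model satisfying (G). If the ellipsoid is valid for some sequence of designs, then $m\,\mathcal E(r)=O(1)$.*

*Proof.* (a) The average of $\Pi$ over $W^m$ is $m(m-1)\mathcal E(r)$. Take $\mathcal D_N:=\{\Pi/m\le\sqrt{m\mathcal E(r)}\}$, and use Markov's inequality and Corollary 7.

(b) Let $\Theta$ be stationary. Put $O:=\Theta_{\oplus r}\cap\Theta'_{\oplus r}$ and $\nu(z):=\sum_j\mathbf 1_O(x_j+z)$. Then

$$m\,|O\cap W|\le\int_{[-1,1]^d}\nu(z)\,dz,\qquad\mathbb E\nu(z)^2=p^2\Pi+\sum_jp_j^2 .$$

Minkowski's inequality gives $m^2\mathcal E(r)\le C(\Pi+m)$, and Corollary 7 applies. For a Boolean model, Lemma 2 shows that $\pi_r$ is comparable to its counterpart for the stationary model with $f\equiv1$. So the same inequality holds. □

The proof of (b) below reduces a rotational average to a count of distances, an idea familiar from Mattila's work on distance sets [12].

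**Proposition 11.** *For small $r$ the following hold.*

*(a) Under (H), $\mathcal E(r)\ge c/m^*(r)$. Under (G), $\mathcal E(r)\le Cr^k$.*

*(b) Under (I), $\mathcal E(r)\asymp1/m^*(r)$.*

*(c) For a Boolean model with $f\asymp1$ and grain $[0,1]^n\times\{0\}^k$, $\mathcal E(r)\asymp r^k$.*

*Proof.* (a) Average Lemma 8 over $W^m$ and let $m\to\infty$ with $r$ fixed. This gives

$$\mathcal E(r)\ge cr^{2k}\sum_{1\le2^i\le1/r}2^{i(k-n)}\asymp1/m^*(r).$$

The upper bound follows from $\pi_r\le C$ and from $\int_{W^2}\pi_r\le Cr^k$, which holds by Lemma 2.

(b) Let $\Gamma=\{(u,\phi(u))\}$ be one of the graphs in (I). Put $\omega:=\mathcal H^n(\Gamma\cap\cdot)$ and fix $x=(u_0,\phi(u_0))$. Along a ray $u=u_0+av$, with $|v|=1$ and $a\ge0$, the distance $\rho(a)$ from $x$ to $(u,\phi(u))$ satisfies $a\le\rho\le\frac{\sqrt5}2a$ and, almost everywhere, $\rho\rho'\ge a-a/4$. Hence $\rho'\ge1/2$. In polar coordinates we obtain

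$$\omega\{y:\ \big||y-x|-t\big|\le4r\}\le Crt^{n-1}\qquad\text{for }t\ge4r.\tag{17}$$

The assumptions on the domain of $\phi$ give $\mathbf 1_{\Gamma_{\oplus r}}(z)\le Cr^{-n}\omega(B_{2r}(z))$. Therefore

$$|\Gamma_{\oplus r}\cap(\Gamma_{\oplus r}+h)|\le Cr^{d-2n}\,(\omega\otimes\omega)\{(x,y):|x-y-h|\le4r\}.$$

Let $h$ be uniform on the sphere of radius $t\ge4r$. The probability that $|x-y-h|\le4r$ is at most $C(r/t)^{d-1}$, and it vanishes unless $\big||x-y|-t\big|\le4r$. By (17), the mean of the left side is at most

$$Cr^{d-2n}(r/t)^{d-1}\,rt^{n-1}=Cr^{2k}t^{-k}.$$

For $t<4r$ we use the trivial bound $Cr^k$.

Let $\Theta^a$ be the germ-grain model with grains $\vartheta\Gamma_a$. By (3) and these bounds,

$$\mathbb P(x,y\in\Theta^a_{\oplus r})\le Cr^{2k}(r+|x-y|)^{-k},\qquad x,y\in W.$$

The same bound holds for no larger reason than this for each pair of indices in the estimate $|\Theta_{\oplus r}\cap\Theta'_{\oplus r}\cap W|\le\sum_{a,b}|\Theta^a_{\oplus r}\cap\Theta'^b_{\oplus r}\cap W|$. Squaring and taking expectations,

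$$\mathcal E(r)\le\frac{\ell^2}{p^2}\sum_{a,b}\int_{W^2}\mathbb P(x,y\in\Theta^a_{\oplus r})\,\mathbb P(x,y\in\Theta^b_{\oplus r})\,dx\,dy\le C\int_{W^2}\frac{r^{2k}\,dx\,dy}{(r+|x-y|)^{2k}}\le\frac C{m^*(r)} .$$

(c) Here $\varphi_r(h)\ge cr^k$ whenever $h=(h_1,h_2)\in\mathbb R^n\times\mathbb R^k$ has $|h_1|\le1/2$ and $|h_2|\le r$. By Lemma 2, $\pi_r\ge c$ on a subset of $W^2$ of measure at least $cr^k$. The upper bound is in (a). □

Theorems 9 and 10 and Proposition 11(b) combine as follows.

**Corollary 12 (Sharp threshold).** *Assume (I), (13) and (16). Designs for which the ellipsoid is valid exist if and only if $m=o(m^*(r))$. In that case they can be chosen freely from sets of measure tending to one in $W^m$.*

**Remark 13.** Let $r\asymp N^{-1/(k+2)}$ and $\sup_W|\delta|=O(r^2)$. The first-order correction achieves this, for example, for stationary Boolean models of segments, flat discs or spheres satisfying (G), because $-\log\mathbb P(x\notin\Theta_{\oplus r})$ is then a polynomial in small $r$. Now $w\asymp r^{-2}$, and (16) reduces to $m=o(r^{-4})$. For $d\le4$ this is implied by $m=o(m^*(r))$, so only geometry matters. The orders are as follows.

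| | disjoint balls | threshold, rotated grains | threshold, parallel flat grains |
|---|---|---|---|
| fibres in $\mathbb R^3$ | $N^{3/4}$ | $N^{3/4}$ | $N^{1/2}$ |
| fibres in $\mathbb R^2$ | $N^{2/3}$ | $N^{2/3}/\log N$ | $N^{1/3}$ |
| surfaces in $\mathbb R^3$ | $N$ | $N^{2/3}$ | $N^{1/3}$ |

With the identifications made in the proof of Corollary 7, Theorem 6 gives a way past these thresholds.

**Corollary 14 (Recalibrated ellipsoid).** *Assume (13), $\log m=o(w)$ and $m/w+w\sum_j\delta(x_j)^2=o(\sqrt m+mr^k)$. Then*

$$\mathbb P(\boldsymbol\lambda\in\mathcal R(K^*_\alpha))\to1-\alpha\qquad\text{for every }\alpha\in(0,1).$$

*In particular, this holds for all designs under (16). If $n=d-1$, $r\asymp N^{-1/3}$ and $\sup_W|\delta|=O(r^2)$, it holds for all designs with $\log m=o(N^{2/3})$.*

### 4.3. The integrated squared deviation

In this section $\Theta$ is a Boolean model satisfying (G), and the bandwidth is subject only to $r\to0$ and $w\to\infty$. We study the Bickel–Rosenblatt statistic

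$$I_N:=\int_W\big(\widehat\lambda(x)-\lambda_r(x)\big)^2dx .$$

Its limit depends on the following property.

**(L)** The measure $\mathbb E[\mu_\Theta\otimes\mu_\Theta]$ has a density $M\in L^2_{\rm loc}(\mathbb R^{2d})$.

Put $M_r:=\pi_r/p$, so that $\|M_r\|^2_{L^2(W^2)}=\mathcal E(r)/p^2$.

**Lemma 15.** *As $r\to0$, $|\Theta_{\oplus r}\cap W|/p\to\mu_\Theta(W)$ almost surely. If (L) holds, then $M_r\to M$ in $L^2(W^2)$ and $\lambda_r\to\lambda$ in $L^2(W)$. If (L) fails, then $\|M_r\|_{L^2(W^2)}\to\infty$.*

*Proof.* For $z\in\Theta$ and $u\in\mathbb R^d$ define

$$\kappa_r(z,u):=\frac{r^n\,\mathbf 1\{|u|\le2,\ z+ru\in\Theta_{\oplus r}\}}{b_k\,\mu_\Theta(B_{2r}(z+ru))},$$

with $0/0:=0$. The lower density bound gives $\kappa_r\le C$, and by construction

$$p^{-1}\mathbf 1_{\Theta_{\oplus r}}(x)=\int r^{-d}\kappa_r\Big(z,\frac{x-z}r\Big)\,\mu_\Theta(dz).\tag{18}$$

At $\mu_\Theta$-almost every $z$, the measures $r^{-n}\mu_\Theta(z+r\,\cdot)$ converge vaguely to $\mathcal H^n$ restricted to an $n$-dimensional subspace $\mathsf T$ [3, Theorem 2.83]. Every point of $\mathsf T$ is then a limit of points of $(\Theta-z)/r$. By the lower density bound, every accumulation point of such points lies in $\mathsf T$. Hence, for almost every $u$,

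$$\kappa_r(z,u)\to\kappa_0(z,u):=\frac{\mathbf 1\{|u|\le2,\ \operatorname{dist}(u,\mathsf T)<1\}}{b_k\,\mathcal H^n(\mathsf T\cap B_2(u))}.$$

Integrating first along $\mathsf T$ shows that $\int\kappa_0(z,u)\,du=1$. By (18), the measures $p^{-1}\mathbf 1_{\Theta_{\oplus r}}dx$ converge vaguely to $\mu_\Theta$. Since $\mathbb E[\mu_\Theta]$ has a bounded density, $\mu_\Theta(\partial W)=0$ almost surely, and the first claim follows.

Assume (L). For $r\ge0$ let $F_r$ be the Lebesgue density of the measure

$$\mathbb E\big[\kappa_r(z,u)\kappa_r(y,v)\,\mu_\Theta(dz)\mu_\Theta(dy)\big]\,du\,dv .$$

By dominated convergence, $F_r\to F_0$ in $L^1_{\rm loc}$. Since $0\le F_r\le CM(z,y)\mathbf 1\{|u|,|v|\le2\}$, the convergence also holds in $L^2_{\rm loc}$. By (18), almost everywhere,

$$M_r(x,y)=\iint F_r(x-ru,y-rv,u,v)\,du\,dv,\qquad M(x,y)=\iint F_0(x,y,u,v)\,du\,dv .$$

Continuity of translations in $L^2$ gives $M_r\to M$. The same argument with one factor gives $\lambda_r\to\lambda$.

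Finally, suppose that $\|M_r\|_{L^2(W^2)}$ is bounded along some sequence $r\to0$. The quantity

$$\|M_r\|_{L^2(E^2)}=p^{-2}\,\big\|\,|\Theta_{\oplus r}\cap\Theta'_{\oplus r}\cap E|\,\big\|_2$$

is subadditive in the set $E$. By Lemma 2 it has the same order for all translates of $W$. So $M_r$ is bounded in $L^2_{\rm loc}$ along the sequence. For continuous $\phi\ge0$ supported in a fixed bounded set, vague convergence and Fatou's lemma give

$$\mathbb E\iint\phi\,d\mu_\Theta\,d\mu_\Theta\le\liminf\iint\phi\,M_r\le C\|\phi\|_{L^2},$$

which implies (L). □

**Theorem 16.** *Let $\Theta$ be a Boolean model satisfying (G), and let $r\to0$ and $Nr^k\to\infty$.*

*(a) If (L) fails, or if $Nr^{2k}\to0$, then*

$$\frac{I_N-\mathbb EI_N}{\sqrt{\operatorname{Var}I_N}}\Rightarrow\mathrm N(0,1).$$

*(b) If (L) holds and $Nr^{2k}\to\infty$, then*

$$N(I_N-\mathbb EI_N)\Rightarrow\sum_{a\ge1}t_a(\gamma_a^2-1),$$

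*where the $t_a\ge0$ are the eigenvalues of the operator on $L^2(W)$ with kernel $M(x,y)-\lambda(x)\lambda(y)$. This limit is not Normal.*

*Proof.* We apply Lemma 1 in $L^2(W)$, with

$$X:=p^{-1}\mathbf 1_{\Theta_{\oplus r}}-\lambda_r,\qquad\xi:=\frac{\|X\|^2-\mathbb E\|X\|^2}{\sqrt N}.$$

Then $F=N(I_N-\mathbb EI_N)$ and $\operatorname{Var}F\sim\tau^2$. The operator $R$ has kernel $M_r-\lambda_r\otimes\lambda_r$. By Lemma 2 and Schur's test, $\|R\|\le C$.

Let $\nu$ be the number of germs in a fixed ball, so large that the other grains are at distance more than one from $W$. Both $|\Theta_{\oplus r}\cap W|/p$ and $p\|X\|^2$ are at most $C(1+\nu)$. By Lemma 15 both converge to $\mu_\Theta(W)$, almost surely and hence in $L^3$. This limit is not constant: it vanishes with positive probability, and its mean is positive by (H). Consequently

$$\sigma\ge\langle1,R1\rangle\ge c,\qquad\mathbb E\xi^2\asymp\frac1{Np^2},\qquad\mathbb E|\xi|^3\le C\tau^3.\tag{19}$$

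To verify (2), we first show that

$$\mathbb E\big[\nu\,\mathbf 1\{x,y\in\Theta_{\oplus r}\}\big]\le C\,\mathbb P(x,y\in\Theta_{\oplus r}),\qquad x,y\in W.\tag{20}$$

Split $\nu$ into four independent Poisson counts, according to whether the enlarged grain covers neither point, only $x$, only $y$, or both. The first count is independent of the event and has bounded mean. The second and third each contribute at most $Cr^{2k}$, and the fourth at most $C\varphi_r(x-y)$. So (20) follows from the two-sided form of (3).

Put $H:=p^{-2}|\Theta_{\oplus r}\cap\Theta'_{\oplus r}\cap W|$. By (20), $\mathbb E[(1+\nu)H^2]\le C\|M_r\|^2_{L^2(W^2)}$. Moreover $|\langle X,X'\rangle-H|\le C(1+\nu+\nu')$, and $\|M_r\|_{L^2(W^2)}\le\sigma+C\le C\sigma$. Therefore

$$\mathbb E\big[(1+\nu)\langle X,RX\rangle\big]=\mathbb E\big[(1+\nu)\langle X,X'\rangle^2\big]\le C\sigma^2 .$$

Both $|\langle X,X'\rangle|$ and $\langle X,RX\rangle$ are at most $C(1+\nu)/p$. The first two terms in (2) are thus at most $C\sigma^2/w$ and $C\sigma^2/\sqrt w$. Together with (19), this proves (2).

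In case (a), either $\sigma\to\infty$ by Lemma 15, or $\mathbb E\xi^2\to\infty$ by (19). Hence $\|R\|=o(\tau)$, and Lemma 1(a) applies.

In case (b), $\mathbb E\xi^2\to0$, and by Lemma 15 the operator $R$ converges in Hilbert–Schmidt norm to the operator in the statement. The ordered eigenvalues then converge in $\ell^2$, and Lemma 1(b) gives the limit. Its third cumulant is $8\sum_at_a^3$, which is positive because $\sigma\ge c$. □

**Corollary 17.** *Under the assumptions of Theorem 16, the following hold.*

*(a) If $n\le d/2$, then $I_N$ is asymptotically Normal.*

*(b) If $n>d/2$, (I) holds and $Nr^{2k}\to\infty$, then $I_N$ has the non-Normal limit of Theorem 16(b). This includes hypersurfaces satisfying (I) in dimension $d\ge3$, with $r\asymp N^{-1/3}$.*

*Proof.* If $n\le d/2$, then $r^{2k}m^*(r)\to0$. So $\mathcal E(r)/p^2\to\infty$ by Proposition 11(a), and (L) fails by Lemma 15. If $n>d/2$ and (I) holds, then $\mathcal E(r)/p^2$ is bounded by Proposition 11(b), and (L) holds by Lemma 15. In both cases Theorem 16 applies. □
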